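# The Limits of One Negative Example in Explanatory Language Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baliga, Case and Jain showed that one well-chosen negative example removes one anomaly from explanatory learning from text, and that two such examples make all r.e. languages learnable. They asked whether one example can remove two or more anomalies. We show that it cannot, and we determine how much extra help is needed.

A language with $u$ non-members offers a teacher $u+1$ ways to give at most one negative example. Allow the teacher $f(u)\ge u+1$ messages instead, with $f$ recursive and nondecreasing, and give the learner an oracle $A$. The class of all r.e. languages is then learnable if and only if $f(u)-u\to\infty$ or the jump of $A$ computes a function that no limit-recursive function dominates. When both conditions fail, $n$ anomalies can always be removed if and only if $f(u)-u\ge n$ for some $u\ge1$.

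With one example and private coins, the best success probability on all r.e. languages is $2/3$. We also answer two questions from the same paper on trading anomalies for open negative information.

## 1 Introduction

In Gold's model [9] a machine reads an enumeration of a language and must converge to a grammar for it. Baliga, Case and Jain [2] added a teacher who selects a few non-members of the language. In their *finite* model, **NegF**, the learner receives just these negative examples. In their *open* model, **NegO**, it must also cope with any further correct negative data. See [10] for a survey.

In the finite model, two examples suffice for the class $\mathcal E$ of all r.e. languages. One suffices if the learner may make an error or may converge only semantically. With a positive number of examples, this leaves a single criterion short of $\mathcal E$: exact explanatory learning with one example, $\mathbf{NegF}^1\mathbf{TxtEx}$. It includes every class learnable from text with one anomaly [2, Theorems 22–26]. Open problem (a) of [2] asks whether the same holds for two or more anomalies.

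In Section 3 we show that it does not. The lower bound survives two ways of strengthening the model, and for each we find the exact point at which it stops holding.

The first is to give the teacher more messages. With $t$ additional signals, any of which may be sent in place of the example, exactly $t+1$ anomalies can be removed. If the number of additional signals tends to infinity with the size of the complement, at any recursive rate, then all of $\mathcal E$ is learnable.

The second is to give the learner an oracle $A$. One example removes two anomalies if and only if $A'$ computes a function that no $K$-recursive function dominates, where $K$ is the halting problem. In that case one example already suffices for $\mathcal E$. Every non-low r.e. oracle has this property, and so does almost every oracle.

In Section 4 we answer open problems (c) and (d) of [2] affirmatively. For a fixed finite number of open examples, $2j+1$ explanatory anomalies cannot always be exchanged for $j$ behaviorally correct ones. With one more example, any finite number of explanatory anomalies can be exchanged for exact behaviorally correct learning.

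In Section 5 we show that the optimal probability of learning $\mathcal E$ with one negative example is $2/3$, provided the teacher does not see the learner's coins. Section 6 lists some questions.

The closest earlier lower bound is $\mathcal E\notin\mathbf{NegF}^1\mathbf{TxtEx}$ [2, Theorem 26]. From its proof we take the idea of locking successive messages along a descending chain of cofinite languages. That proof uses the learner's success on every member of the chain, which we cannot assume for a class learnable with two anomalies.

Among related work, Jain, Stephan and Zeugmann [12] measure advice in terms of the target's index, and Charikar, Kleinberg and Pabbaraju [5] attach advice to every positive example. High oracles characterize the learning of all recursive functions [1] (see also [7]) and universal text learning from a bound on grammar size [19]. The oracle condition found here is much weaker than highness. We know of no earlier solution to the three problems of [2] treated here.

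## 2 Preliminaries

### 2.1 Notation

We follow [17] for recursion theory. $N$ is the set of natural numbers and $[0,t]=\{0,\dots,t\}$. $W_e$ is the r.e. set with grammar $e$, and $W_e^s$ is its finite part enumerated in $s$ steps. The *padded recursion theorem* says that for each recursive $q$ there are infinitely many $e$ with $W_e=W_{q(e)}$.

The letters $a,b,c$ range over $N\cup\{*\}$, where $n<*$ for all $n\in N$ and "at most $*$" means finitely many. We write $X=^aY$ if $\mathrm{card}(X\,\Delta\,Y)\le a$. A *gap* of $L$ is a member of $\overline L$, and $u(L)\in N\cup\{\infty\}$ is the number of gaps.

### 2.2 Learning Machines and Criteria

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. The first $n$ terms of a text $T$ form $T[n]$. We identify finite sequences $\sigma,\tau$ with numerical codes, chosen so that $\sigma\le t$ implies $\mathrm{content}(\sigma)\subseteq[0,t]$. The prefix relation is written $\sigma\subseteq\tau$. A *learning machine* is a total recursive map from finite sequences to grammars.

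**Definition 1** [9, 4] $\mathbf M$ $\mathbf{TxtEx}^a$-*identifies* $L$ if, on each text $T$ for $L$, the values $\mathbf M(T[n])$ converge to some $e$ with $W_e=^aL$. It $\mathbf{TxtBc}^a$-*identifies* $L$ if, on each such text, $W_{\mathbf M(T[n])}=^aL$ for all large $n$.

**Definition 2** [2] A machine with a finite set as second argument $\mathbf{NegF}^b\mathbf{TxtEx}^a$-*identifies* $L$ if there is $S\subseteq\overline L$ with $\mathrm{card}(S)\le b$ such that $\mathbf M(\cdot,S)$ $\mathbf{TxtEx}^a$-identifies $L$.

A *labelled text* for $(L,Q)$ lists the members of $L$ marked positive and those of $Q$ marked negative, with pauses allowed. The positive and negative data in $\sigma$ form $\mathrm{Pos}(\sigma)$ and $\mathrm{Neg}(\sigma)$.

**Definition 3** [2] $\mathbf M$ $\mathbf{NegO}^b\mathbf{TxtEx}^a$-*identifies* $L$ if there is a *core* $S\subseteq\overline L$ with $\mathrm{card}(S)\le b$ such that, on every labelled text for $(L,Q)$ with $S\subseteq Q\subseteq\overline L$, $\mathbf M$ converges to some $e$ with $W_e=^aL$. For $\mathbf{NegO}^b\mathbf{TxtBc}^a$, we require instead that all but finitely many conjectures on each such text generate sets $=^aL$.

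The name of a criterion also denotes the collection of classes $\mathcal L\subseteq\mathcal E$ that a single machine identifies. We omit an anomaly bound of $0$, and "identifies" alone refers to $\mathbf{TxtEx}$. The suffix $[A]$ allows total $A$-recursive learners. Their conjectures are still ordinary grammars, without an oracle. The $\mathbf{NegO}^0$ criteria coincide with those of Definition 1.

### 2.3 Some Basic Results

A sequence $\sigma$ is *stabilizing* for $\mathbf M$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for every $\tau\supseteq\sigma$ with content in $L$.

**Theorem 4** [3, 8, 15]

(a) *If $\mathbf M$, recursive or not, identifies $L$, then it has a stabilizing sequence on $L$. Every such sequence $\sigma$ satisfies $W_{\mathbf M(\sigma)}=L$.*

(b) *If $\mathbf M$ $\mathbf{TxtBc}^a$-identifies $L$, there is $\sigma$ with content in $L$ such that $W_{\mathbf M(\tau)}=^aL$ for all $\tau\supseteq\sigma$ with content in $L$.*

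(c) *Every class in $\mathbf{TxtEx}^a$ has a $\mathbf{TxtEx}^a$-learner whose final grammar on each language of the class is independent of the text.*

We also use the following results. The numbers in parentheses refer to [2].

**Theorem 5** [2, 4] *For all $i,j\in N$:*

(a) $\mathbf{NegO}^*\mathbf{TxtEx}\subseteq\mathbf{NegF}^1\mathbf{TxtEx}$ (Theorem 37).

(b) $\mathbf{NegO}^i\mathbf{TxtEx}^{2j}\subseteq\mathbf{NegO}^i\mathbf{TxtBc}^j$ (Theorem 46).

(c) $\mathbf{NegO}^*\mathbf{TxtEx}^*\subseteq\mathbf{NegO}^*\mathbf{TxtBc}$ (Corollary 48).

(d) $\mathbf{TxtEx}^{2j+1}\not\subseteq\mathbf{TxtBc}^j$ (Theorem 11).

(e) $\mathbf{NegO}^{i+1}\mathbf{TxtEx}\not\subseteq\mathbf{NegO}^i\mathbf{TxtBc}^j$ (Theorem 43).

(f) $\mathbf{TxtBc}\not\subseteq\mathbf{NegO}^*\mathbf{TxtEx}^*$ (Theorem 35).

## 3 Exact Limits of Finite Negative Information

### 3.1 Definitions

The coding arguments of [2] use the rank of a negative example among the gaps as a message. We make the number of available messages a parameter.

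**Definition 6** A *budget* is a nondecreasing recursive function $f$ with $f(u)\ge u+1$ for all $u$. Put $f(\infty)=\infty$. A sequence of machines $\mathbf M_0,\mathbf M_1,\dots$ *$f$-identifies* $\mathcal L$ if each $L\in\mathcal L$ is identified by some $\mathbf M_k$ with $k<f(u(L))$. The collection $\mathbf{Msg}_f[A]$ consists of the classes that some uniformly $A$-recursive sequence $f$-identifies.

**Proposition 7** *For $f(u)=u+1$ and every $A$, $\mathbf{Msg}_f[A]=\mathbf{NegF}^1\mathbf{TxtEx}[A]$.*

PROOF. Given a sequence $(\mathbf M_k)$, let $\mathbf M(\sigma,\emptyset)=\mathbf M_0(\sigma)$. Let $\mathbf M(\sigma,\{x\})=\mathbf M_k(\sigma)$, where $k=\mathrm{card}([0,x]-\mathrm{content}(\sigma))$. If $x$ is a gap of the target, then $k$ converges to its rank.

Conversely, given $\mathbf M$, let $\mathbf M_0(\sigma)=\mathbf M(\sigma,\emptyset)$. For $k\ge1$ let $\mathbf M_k(\sigma)=\mathbf M(\sigma,\{x\})$, where $x$ is the $k$-th least number outside $\mathrm{content}(\sigma)$. If $k\le u(L)$, then on every text for $L$ this $x$ converges to the $k$-th gap. ■

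Likewise, the budget $u+1+t$ describes a teacher who may send one of $t$ additional signals in place of an example.

**Definition 8** A set $B$ is *$K$-dominated* if for every total $B$-recursive $h$ there is a total $K$-recursive $g$ with $h(x)\le g(x)$ for all but finitely many $x$.

This is hyperimmune-freeness [14] relative to $K$. Note that $\emptyset'$ is $K$-dominated.

### 3.2 Results

We begin with the upper bounds. Let $\mathbf C_k(\sigma)$ be a canonical grammar for $N-Y$, where $Y$ consists of the $k$ least numbers outside $\mathrm{content}(\sigma)$. The machine $\mathbf C_k$ converges on texts for $L$ whenever $u(L)\ge k$, and it identifies $L$ when $u(L)=k$.

These machines handle the cofinite languages, but they use up the budget $u+1$. To learn $\mathcal E$, we free infinitely many messages to stand for grammars.

**Theorem 9** *Let $f$ be a budget. If $f(u)-u\to\infty$, or if $A'$ is not $K$-dominated, then $\mathcal E\in\mathbf{Msg}_f[A]$.*

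PROOF. *Case 1:* $f(u)-u\to\infty$.

Put
$$d(u)=u+\min\{f(v)-v-1\mid v\ge u\}.$$
The function $d$ is limit-recursive and strictly increasing, and $u\le d(u)<f(u)$. Since $d(u)-u\to\infty$, infinitely many numbers lie outside its range. Call them *free*.

If $k=d(u)$, let $\mathbf M_k$ follow $\mathbf C_u$. If $k$ is free, let $\mathbf M_k$ output the number of free numbers below $k$. These instructions depend only on $d(0),\dots,d(k)$, so $\mathbf M_k$ can follow them in the limit, uniformly in $k$.

A language with $u<\infty$ gaps is identified by $\mathbf M_{d(u)}$. Every grammar is the limit output of some $\mathbf M_k$ with $k$ free, which covers the coinfinite languages.

*Case 2:* some total $h\le_T A'$ is dominated by no $K$-recursive function.

Call $k$ *free for $L$* if $L$ has more than $k$ gaps in $[0,h(k)]$. By the limit lemma, an $A$-recursive machine can decide this in the limit from a text for $L$. If $k$ is not free for $L$, let $\mathbf M_k$ follow $\mathbf C_k$ in the limit. Otherwise let it converge to the number of $k'<k$ that are free for $L$.

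If $u(L)=k<\infty$, then $k$ is not free, so $\mathbf M_k$ identifies $L$. If $L$ is r.e. and coinfinite, the function taking $k$ to the $(k+1)$-st gap of $L$ is $K$-recursive. Then $h$ exceeds it infinitely often, so infinitely many $k$ are free for $L$. Hence some $\mathbf M_k$ converges to a grammar for $L$ on all its texts. ■

The next theorem extends [2, Theorem 22]. It uses the familiar exchange of $n$ anomalies for $n+1$ machines [18].

**Theorem 10** *If $f$ is a budget and $f(v)-v\ge n$ for some $v\ge1$, then $\mathbf{TxtEx}^n\subseteq\mathbf{Msg}_f[\emptyset]$.*

PROOF. Let $\mathbf M$ $\mathbf{TxtEx}^n$-identify $\mathcal L$. By Theorem 4(c), assume that it converges to the same $e_L$ on all texts for $L\in\mathcal L$.

For $j\le n$ define $\mathbf R_j$ as follows. On $\sigma$, compute $e=\mathbf M(\sigma)$. Let $Y$ consist of the $j$ least members of $\mathrm{content}(\sigma)\,\Delta\,W_e^{|\sigma|}$, or all of them if there are fewer. Output a grammar, computed from $e$ and the two finite sets, for
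$$(W_e-Y)\cup(Y\cap\mathrm{content}(\sigma)).$$
If $L\,\Delta\,W_{e_L}$ has exactly $j$ members, then $Y$ converges to this set and $\mathbf R_j$ identifies $L$. So each $L\in\mathcal L$ is identified by one of $\mathbf R_0,\dots,\mathbf R_n$.

Renumber these machines so that $\mathbf R_0$ identifies $N$ if $N\in\mathcal L$. Take a uniformly recursive sequence beginning with
$$\mathbf R_0,\ \mathbf C_1,\dots,\mathbf C_{v-1},\ \mathbf R_1,\dots,\mathbf R_n .$$
A language of $\mathcal L$ with $u<v$ gaps is identified by the machine with index $u$. For any other language of $\mathcal L$, all $v+n\le f(v)$ displayed machines are available. ■

We now show that both theorems are optimal. Define
$$\mathcal C^a=\{L\in\mathcal E\mid L\text{ has exactly one odd gap }2e+1,\ W_e\subseteq L,\ \mathrm{card}(L-W_e)\le a\},$$
$$\mathcal D=\{L\in\mathcal E\mid L\text{ has a largest odd gap }2e+1,\ W_e\subseteq L,\ \mathrm{card}(L-W_e)\le 1\}.$$

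For $L\in\mathcal C^a$, the number $e$ can be found in the limit from a text. Conjecturing $W_e$ shows $\mathcal C^a\in\mathbf{TxtEx}^a$, and conjecturing $W_e\cup\mathrm{content}(\sigma)$ shows $\mathcal C^a\in\mathbf{TxtBc}$.

Also $\mathcal D\in\mathbf{NegO}^1\mathbf{TxtEx}^1$. The core is the largest odd gap, and the learner decodes the largest odd negative datum it has seen.

**Theorem 11** *Let $f$ be a budget and let $A'$ be $K$-dominated.*

(a) *If $n\in N$ and $\mathcal C^n\in\mathbf{Msg}_f[A]$, then $f(v)-v\ge n$ for some $v\ge1$.*

(b) *If $\mathcal C^*$ or $\mathcal D$ is in $\mathbf{Msg}_f[A]$, then $f(u)-u\to\infty$.*

PROOF. Fix a uniformly $A$-recursive sequence $(\mathbf M_k)$. We shall defeat its machines one at a time. Each defeat costs either a gap, which enlarges the teacher's budget, or an anomaly, which does not.

A *position* is a pair $(F,t)$ with $F\subseteq[0,t]$. A language $L$ *lies in* $(F,t)$ if $\overline L\cap[0,t]=F$. A position $(F',t')$ *extends* $(F,t)$ if $t'\ge t$ and $F'\cap[0,t]=F$.

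Call $k$ *refuted at* $(F,t)$ if $k<f(\mathrm{card}(F))$ and there are $\sigma,x\le t$ such that $\sigma$ is stabilizing for $\mathbf M_k$ on $N-F$ and
$$x\in W_{\mathbf M_k(\sigma)}\,\Delta\,(N-F).$$
Every $L$ lying in $(F,t)$ is a subset of $N-F$ and agrees with it on $[0,t]$. So $\sigma$ is also stabilizing on $L$, and its conjecture is wrong about $x$. By Theorem 4(a), $\mathbf M_k$ identifies no language lying in $(F,t)$. For the same reason, and since $f$ is nondecreasing, $k$ remains refuted at all extensions.

Let $\mathrm{exc}(F,t)$, the *excess*, be the number of refuted $k$ minus $\mathrm{card}(F)$. Then
$$\mathrm{exc}(F,t)\le f(\mathrm{card}(F))-\mathrm{card}(F).\tag{1}$$

A *run* is a sequence of positions, each extending its predecessor and adding at most one element to $F$. For a position $p_0=(F_0,t_0)$, let $\mathcal L(p_0,a)$ consist of the r.e. languages $L$ such that

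- $L$ lies in $p_0$;
- $L$ has exactly one odd gap $2e+1$ above $t_0$; and
- for this $e$, $W_e\subseteq L$ and $\mathrm{card}(L-W_e)\le a$.

**Claim 12** *Suppose $(\mathbf M_k)$ $f$-identifies $\mathcal L(p_0,a)$. Then there is a run $p_0,p_1,\dots$ whose first step adds an element to $F_0$ and whose positions all have excess at least $\mathrm{exc}(p_0)-1$, with the following property. If $a\in N$, the run is finite and ends with excess at least $\mathrm{exc}(p_0)+a$. If $a=*$, the run is infinite and its excess tends to infinity.*

PROOF. *Step 1: a search bound.* Let $h(t)$ be the least $t'>t$ satisfying the following two conditions.

(H1) Suppose $k,\sigma\le t$, $F\subseteq[0,t]$ and $\mathrm{content}(\sigma)\cap F=\emptyset$. If $\sigma$ is not stabilizing for $\mathbf M_k$ on $N-F$, then there is $\tau\le t'$ with $\sigma\subseteq\tau$, $\mathrm{content}(\tau)\cap F=\emptyset$ and $\mathbf M_k(\tau)\ne\mathbf M_k(\sigma)$.

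(H2) Suppose $F\subseteq X\subseteq[0,t]$, $F\cap[0,t_0]=F_0$, $\mathrm{card}(X-F)\le a$, and $F$ has exactly one odd member $2e+1$ above $t_0$. Then at least one of the following holds:

- $W_e$ and $N-X$ differ on $[0,t']$;
- for some $k<f(\mathrm{card}(F))$ not refuted at $(F,t)$, $\mathbf M_k$ has a stabilizing sequence $\sigma\le t'$ on $N-F$.

For fixed $t$ these are finitely many requirements, and each holds for all large $t'$. This is clear for (H1), and for (H2) when $W_e\ne N-X$. If $W_e=N-X$, then $N-F\in\mathcal L(p_0,a)$, so some $\mathbf M_k$ with $k<f(\mathrm{card}(F))$ identifies $N-F$. This $k$ is not refuted at $(F,t)$, and Theorem 4(a) supplies the stabilizing sequence. Thus $h$ is total.

Membership in $W_e$, stabilization and refutation are all decidable in $A'$, so $h\le_T A'$. By hypothesis there is a $K$-recursive $g$ which, after a finite modification, satisfies $g\ge h$ everywhere. Fix a recursive approximation $(g_s)$ to $g$.

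*Step 2: a set with widely spaced gaps.* Given $e$ with $2e+1>t_0$, enumerate a set as follows. Start with all numbers except the members of $F_0$, the number $2e+1$, and the even numbers above $2e+1$.

At stage $s$, let $x_1^s<x_2^s<\cdots$ be the numbers above $t_0$ still left out. If $x_{n+1}^s\le g_s(x_n^s)$ for some $n$ with $1\le n\le s$, enumerate $x_{n+1}^s$ for the least such $n$.

The value $x_1^s=2e+1$ never changes. Once the first $n$ values have reached limits $x_1,\dots,x_n$, the next can change only while it is at most the finite number $\max_s g_s(x_n)$. So it too reaches a limit $x_{n+1}$, and $x_{n+1}>g(x_n)$.

The construction is uniform in $e$. The padded recursion theorem therefore gives an $e$ such that
$$\overline{W_e}=F_0\cup\{x_1,x_2,\dots\},\qquad x_1=2e+1>t_0,\qquad x_{n+1}\text{ is even and }x_{n+1}>h(x_n).\tag{2}$$

*Step 3: the run.* This step need not be effective. Let $X_n=F_0\cup\{x_1,\dots,x_n\}$. For $n\ge1$ we define $p_n=(F_n,x_n)$ with $F_n\subseteq X_n$, and we write $w_n=\mathrm{card}(X_n-F_n)$. Begin with $F_1=X_1$.

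If $a\in N$ and $w_n=a+1$, stop. Otherwise apply (H2) with $t=x_n$, $F=F_n$ and $X=X_n$. By (2), $W_e$ and $N-X_n$ agree on $[0,h(x_n)]$. So for some $k<f(\mathrm{card}(F_n))$ not refuted at $p_n$, $\mathbf M_k$ has a stabilizing sequence $\sigma\le h(x_n)$ on $N-F_n$. Let $k_n$ be the least such $k$, let $\sigma_n$ be such a sequence for it, and put
$$F_{n+1}=\begin{cases}F_n\cup\{x_{n+1}\},&\text{if }x_{n+1}\in W_{\mathbf M_{k_n}(\sigma_n)};\\ F_n,&\text{otherwise.}\end{cases}$$

Since $\sigma_n<x_{n+1}$, the sequence $\sigma_n$ is still stabilizing on $N-F_{n+1}$. In both cases its conjecture is wrong about $x_{n+1}$. Thus $k_n$ is refuted at $p_{n+1}$. It follows that the $k_n$ are distinct and that
$$\mathrm{exc}(p_n)\ge\mathrm{exc}(p_0)-1+w_n .$$
This proves the claim if the run stops or if $w_n\to\infty$.

*Step 4: there is no other outcome.* Suppose that the run is infinite and the nondecreasing sequence $w_n$ is bounded. Then $\mathrm{card}(F_n)\to\infty$. The language $L=N-\bigcup_nF_n$ consists of $W_e$ and at most $a$ further points, so $L\in\mathcal L(p_0,a)$. Let $\mathbf M_k$ identify $L$, with stabilizing sequence $\sigma$. As $L$ lies in every $p_n$, the index $k$ is never refuted along the run.

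Take any $n$ so large that $k,\sigma\le x_n$ and $k<f(\mathrm{card}(F_n))$. Then $\sigma$ is stabilizing for $\mathbf M_k$ on $N-F_n$. Otherwise (H1) would give a mind change on an extension $\tau\le h(x_n)$ with
$$\mathrm{content}(\tau)\subseteq[0,x_{n+1}-1]-F_n\subseteq L,$$
contrary to the choice of $\sigma$.

So $k$ is among the indices from which $k_n$ is chosen. Hence $k_n\le k$ for all large $n$, which is impossible because the $k_n$ are distinct. ■ (Claim 12)

For (a), take $p_0=(\emptyset,0)$. Then $\mathcal L(p_0,n)\subseteq\mathcal C^n$ and $\mathrm{exc}(p_0)\ge0$. The claim gives a position $(F,t)$ with $F\neq\emptyset$ and excess at least $n$. By (1), $v=\mathrm{card}(F)$ is as required.

For (b), we first obtain an infinite run from $(\emptyset,0)$ whose excess tends to infinity. For $\mathcal C^*$, the claim gives one directly. For $\mathcal D$, note that $\mathcal L(p,1)\subseteq\mathcal D$ for every position $p$. Apply the claim with $a=1$ repeatedly, starting each finite run where the previous one ended. Run number $r=0,1,\dots$ starts with excess at least $r$ and never falls below $r-1$. Their concatenation is the desired run.

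Write this infinite run as $(F_n,t_n)_{n\in N}$. By (1), $\mathrm{card}(F_n)$ is unbounded. It starts at $0$ and grows by at most one in each step, so every $u$ equals $\mathrm{card}(F_n)$ for some $n\ge u$. Now (1) gives $f(u)-u\to\infty$. ■ (Theorem 11)

Theorems 9, 10 and 11 together give our main result.

**Corollary 13** *Let $f$ be a budget and $A$ any oracle.*

(a) *$\mathcal E\in\mathbf{Msg}_f[A]$ if and only if $f(u)-u\to\infty$ or $A'$ is not $K$-dominated.*

(b) *If $\mathcal E\notin\mathbf{Msg}_f[A]$, then for every $n\in N$,*
$$\mathbf{TxtEx}^n\subseteq\mathbf{Msg}_f[A]\iff n\le\sup_{u\ge1}\,(f(u)-u).$$
*In this case neither $\mathbf{TxtEx}^*\cap\mathbf{TxtBc}$ nor $\mathbf{NegO}^1\mathbf{TxtEx}^1$ is contained in $\mathbf{Msg}_f[A]$.*

The case $f(u)=u+1$, $A=\emptyset$ answers problem (a) of [2]. It also shows that Theorems 22 and 37 of that paper account for all inclusions of the $\mathbf{NegO}$ criteria in $\mathbf{NegF}^1\mathbf{TxtEx}$.

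**Corollary 14**

(a) $(\mathbf{TxtEx}^2\cap\mathbf{TxtBc})-\mathbf{NegF}^1\mathbf{TxtEx}\ne\emptyset$.

(b) *$\mathbf{NegO}^b\mathbf{TxtEx}^a\subseteq\mathbf{NegF}^1\mathbf{TxtEx}$ if and only if $a=0$, or $a=1$ and $b=0$.*

(c) *No $\mathbf{NegO}^b\mathbf{TxtBc}^a$ is contained in $\mathbf{NegF}^1\mathbf{TxtEx}$.*

PROOF. By Proposition 7 and Theorem 11, neither $\mathcal C^2$ nor $\mathcal D$ is in $\mathbf{NegF}^1\mathbf{TxtEx}$. These two classes witness all the non-inclusions. The inclusions follow from Theorems 5(a) and 10. ■

An oracle that repairs any one of these failures repairs them all.

**Corollary 15** *For every $A$ the following are equivalent.*

(a) $\mathbf{TxtEx}^2\subseteq\mathbf{NegF}^1\mathbf{TxtEx}[A]$.

(b) $\mathbf{TxtBc}\subseteq\mathbf{NegF}^1\mathbf{TxtEx}[A]$.

(c) $\mathbf{NegO}^1\mathbf{TxtEx}^1\subseteq\mathbf{NegF}^1\mathbf{TxtEx}[A]$.

(d) $\mathcal E\in\mathbf{NegF}^1\mathbf{TxtEx}[A]$.

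(e) *$A'$ is not $K$-dominated.*

*For $A\le_TK$ they hold exactly when $A$ is not low. They also hold for a set of oracles of measure one.*

PROOF. The equivalence follows from Proposition 7 and Corollary 13.

If $A$ is low, that is, $A'\le_TK$, then (e) fails. Suppose $A\le_TK$ is not low. Then $A'$ has a $K$-recursive enumeration. The function giving the stage at which this enumeration is complete on $[0,x]$ is $A'$-recursive. A $K$-recursive function dominating it would give $A'\le_TK$. So (e) holds.

Martin's theorem states that almost every set computes a function dominated by no recursive function [6, Section 8.21]. Relative to $K$, it says that $A\oplus K$ is not $K$-dominated for almost every $A$. Since $A\oplus K\le_TA'$, this gives (e). ■

## 4 Anomalies and Open Negative Information

The next theorem answers problem (c) of [2]. It shows that the number $2j$ in Theorem 5(b) is optimal. We combine the staged construction of [2, Theorem 43] with the anomaly argument of Case and Lynes [4]. The construction forces the teacher to spend the whole core on a fixed block, so that no example is left to mark the anomalies.

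**Theorem 16** *For all $i,j\in N$, $\mathbf{NegO}^i\mathbf{TxtEx}^{2j+1}-\mathbf{NegO}^i\mathbf{TxtBc}^j\ne\emptyset$.*

PROOF. The case $i=0$ is Theorem 5(d), so let $i\ge1$. Effectively partition $N$ into *code points* $z_0,z_1,\dots$, *blocks* $B_0,B_1,\dots$ of size $i$, and an infinite set $Z$. Let $\mathcal L$ consist of the r.e. languages $L$ that contain exactly one code point $z_e$ and satisfy one of the following:

- every block meets $L$, and $L=W_e$;
- exactly one block $B_y$ is disjoint from $L$, and $L=^{2j+1}W_y$.

Consider a learner that outputs $e$ after seeing $z_e$ as a positive datum, and switches to $y$ if all of $B_y$ appears as negative data. With core $\emptyset$ in the first case and $B_y$ in the second, it witnesses $\mathcal L\in\mathbf{NegO}^i\mathbf{TxtEx}^{2j+1}$.

Suppose $\mathbf M$ $\mathbf{NegO}^i\mathbf{TxtBc}^j$-identifies $\mathcal L$. Given $e$, call a labelled sequence *admissible* if its positive and negative data are disjoint, $z_e$ is its only positive code point, and its negative data include no whole block. By the recursion theorem, choose $e$ with $W_e=\bigcup_s\mathrm{Pos}(\sigma_s)$, where $\sigma_0$ consists of the positive datum $z_e$ and the later sequences are built as follows.

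**Stage $s$.**

1. Search for an admissible $\tau\supseteq\sigma_s$ and a set $P\subseteq Z\cap W_{\mathbf M(\tau)}$ of $j+1$ numbers not mentioned in $\tau$.
2. If they are found, append the members of $P$ to $\tau$ as negative data.
3. Append each number $\le s$ not yet mentioned, as negative if it is a code point and as positive otherwise. The result is $\sigma_{s+1}$.

Every $\sigma_s$ is admissible.

*Case 1:* every stage ends.

Then $\bigcup_s\sigma_s$ is a labelled text for $(W_e,\overline{W_e})$, and $W_e\in\mathcal L$. On infinitely many of its prefixes, the conjecture of $\mathbf M$ contains $j+1$ gaps of $W_e$. This is a contradiction.

*Case 2:* the search from some $\sigma=\sigma_s$ never succeeds.

By the padded recursion theorem, choose $y$ such that $\sigma$ mentions no member of $B_y$ and
$$W_y=N-\bigl(\mathrm{Neg}(\sigma)\cup B_y\cup\{z_{e'}\mid e'\ne e\}\bigr).$$
Let $D$ range over sets of at most $2j+1$ members of $Z$ not mentioned in $\sigma$, and put $L_D=W_y-D$. The only block disjoint from $L_D$ is $B_y$, and $L_D\in\mathcal L$.

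Let $S$ be a core for $\mathbf M$ on $L_D$. Suppose $B_y\not\subseteq S$, and extend $\sigma$ to a labelled text for $(L_D,\mathrm{Neg}(\sigma)\cup S)$. All its prefixes extending $\sigma$ are admissible. On long prefixes, the conjectures of $\mathbf M$ contain all but finitely many members of $Z$, so the search would succeed. Hence $B_y\subseteq S$. As $\mathrm{card}(S)\le i$, we get $S=B_y$.

Thus one text learner $\mathbf{TxtBc}^j$-identifies every $L_D$: it feeds $\mathbf M$ the negative data $B_y$ and then its own text as positive data. Take a sequence $\rho$ for this learner and $L_\emptyset$ as in Theorem 4(b). Choose $D$ of size $2j+1$ disjoint from $\mathrm{content}(\rho)$. On a text for $L_D$ beginning with $\rho$, almost all conjectures are within $j$ errors of both $L_\emptyset$ and $L_D$. These languages differ in $2j+1$ places, a contradiction. ■

One more example removes the obstruction completely. This answers problem (d) of [2], whose Theorem 45 is the case $i=0$.

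The difficulty for $i>0$ is that the final grammar can depend on the negative data. An example pointing to an error of one grammar may lead the learner to another grammar with different errors. We therefore choose the additional example independently of the learner.

**Theorem 17** *For all $i\in N$, $\mathbf{NegO}^i\mathbf{TxtEx}^*$ is properly contained in $\mathbf{NegO}^{i+1}\mathbf{TxtBc}$.*

PROOF. By Theorem 5(f), only the inclusion needs proof. We use an auxiliary $K$-recursive function $H$, built on the descending chain of critical languages of Kleinberg and Mullainathan [13]. Let $H(\sigma)$ be the least $r\le|\sigma|$ satisfying the following conditions, or $0$ if there is none:

1. $\mathrm{Pos}(\sigma)\subseteq W_r$;
2. $W_r\cap[0,|\sigma|]\subseteq W_{r'}$ for each $r'<r$ with $\mathrm{Pos}(\sigma)\subseteq W_{r'}$;
3. $W_r\cap\mathrm{Neg}(\sigma)=\emptyset$.

Let $L$ have least grammar $\ell$. Let $J$ be the set of $r<\ell$ such that $L\subseteq W_r$, and $W_r\subseteq W_{r'}$ whenever $r'<r$ and $L\subseteq W_{r'}$. The sets $W_r$ for $r\in J$ form a finite descending chain of proper supersets of $L$. Hence some $S_L\subseteq\overline L$ with at most one element meets all of them.

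Consider a labelled text for $(L,Q)$ with $S_L\subseteq Q\subseteq\overline L$. On its long prefixes, the $r\le\ell$ satisfying conditions 1 and 2 are exactly those in $J\cup\{\ell\}$. Of these, only $\ell$ satisfies condition 3. So $H$ converges to $\ell$.

Now let $\mathbf M$ be a $\mathbf{NegO}^i\mathbf{TxtEx}^*$-learner, and let $(H_s)$ be a recursive approximation to $H$. On $T[n]$, the new learner outputs a grammar for the r.e. set
$$\mathrm{Pos}(T[n])\ \cup\ \bigl\{x\in W_{\mathbf M(T[n])}\ \bigm|\ (\exists s\ge n)(\forall m\mid x\le m\le n)\,[x\in W_{H_s(T[m])}]\bigr\}.$$
For a language $L$ learned by $\mathbf M$, its core is the union of $S_L$ and the core used by $\mathbf M$.

Fix a labelled text $T$ for $(L,Q)$, where $Q\subseteq\overline L$ contains this core. Let $e$ be the limit of $\mathbf M$ on $T$, and choose $n_0$ with $H(T[m])=\ell$ for all $m\ge n_0$. Consider $n$ beyond the convergence point of $\mathbf M$.

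Each $x\in L\cap W_e$ with $x\ge n_0$ belongs to the conjectured set, as witnessed by any large enough $s$. There are only finitely many other members of $L$, and they eventually belong to $\mathrm{Pos}(T[n])$.

For $x\in W_e-L$, put $m=\max(x,n_0)$. Once $n\ge m$ is so large that $H_s(T[m])=\ell$ for all $s\ge n$, the conjectured set omits $x$. There are only finitely many such $x$. Hence almost all conjectures generate exactly $L$. ■

**Corollary 18** *Let $a,b,c\in N\cup\{*\}$ and $j\in N$. Then $\mathbf{NegO}^b\mathbf{TxtEx}^a\subseteq\mathbf{NegO}^c\mathbf{TxtBc}^j$ if and only if $c=*$, or $b<c$, or $b=c$ and $a\le2j$.*

PROOF. The three sufficient conditions come from Theorems 5(c), 17 and 5(b), respectively. If none holds, then $c$ is finite and either $b>c$, or $b=c$ and $a>2j$. Apply Theorem 5(e) in the first case and Theorem 16 in the second. ■

## 5 Success Probability With One Negative Example

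By Corollary 15, almost every oracle makes one example sufficient for $\mathcal E$. There the learner and the example may depend on the oracle. We now require both to be fixed before the coins are tossed.

**Definition 19** A *probabilistic machine* has access to a sequence of fair coin tosses and is total for every such sequence. It $\mathbf{NegF}^1\mathbf{TxtEx}$-*identifies $\mathcal L$ with probability $p$* if each $L\in\mathcal L$ has a set $S\subseteq\overline L$ of size at most one such that, on $S$ and any text for $L$, the machine converges to a grammar for $L$ with probability at least $p$.

The upper bound below uses the two candidate grammars of [2, Theorem 25]. The lower bound combines Corollary 14 with the known voting argument for success ratios above $2/3$ [16, 11], which we include in the form needed.

**Theorem 20** *$\mathcal E$ is $\mathbf{NegF}^1\mathbf{TxtEx}$-identifiable with probability $2/3$. For $p>2/3$, not even $\mathcal C^2$ is identifiable in this sense with probability $p$.*

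PROOF. As in Proposition 7, the teacher can convey any finite $k\le u(L)$ in the limit. Let $k=u(L)$ if $L$ is cofinite, and let $k$ be a grammar for $L$ otherwise. If $g$ is the limit of $\mathbf C_k$ on texts for $L$, then at least one of $g$ and $k$ is a grammar for $L$.

Consider three strategies. The first follows $\mathbf C_k$, and the second outputs $k$. The third, on $T[n]$, uses the current values of $g$ and $k$ to find the least $x\in W_g^n\,\Delta\,W_k^n$. It outputs the grammar whose approximation agrees at $x$ with $\mathrm{content}(T[n])$, and outputs $k$ if there is no such $x$.

If $W_g=W_k$, the first two strategies succeed. Otherwise $x$ converges to the least true difference, so the third succeeds together with one of the first two. The learner chooses a strategy uniformly, tossing one pair of coins per datum until the pair is not two heads, and outputs $0$ meanwhile. It succeeds with probability at least $2/3$.

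For the lower bound, let $\mathbf M$ identify a class with probability $p>2/3$. We construct a deterministic learner that uses the same sets $S$.

A *candidate* is a number $n$ together with finitely many distinct grammars $g$ carrying positive rational weights $q_g$ of total greater than $2/3$. It is *sound* for $T$ and $S$ if, for each listed $g$ and each $m\ge n$,
$$\Pr\bigl[\mathbf M(T[n'],S)=g\text{ for all }n'\text{ with }n\le n'\le m\bigr]\ge q_g .$$
By König's lemma, these probabilities are rationals computable from $T[m]$ and $S$. So an unsound candidate is eventually recognized as such. If $T$ is a text for a language $L$ of the class and $S$ is its set, a sound candidate exists by countable additivity. The deterministic learner finds the least sound candidate in the limit.

For this candidate, $\mathbf M$ converges to each listed $g$ with probability at least $q_g$. The incorrect grammars therefore have total weight less than $1/3$, and the correct ones have total weight greater than $1/3$. Output a grammar that enumerates $x$ when listed grammars of total weight greater than $1/3$ have enumerated it. This grammar generates $L$.

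The class is thus in $\mathbf{NegF}^1\mathbf{TxtEx}$, whereas $\mathcal C^2$ is not. ■

**Remark 21** If the teacher sees the coins, a single learner can achieve any prescribed probability below $1$. Declare each $k$ free independently with a small dyadic probability $\varepsilon>0$. Let $\mathbf M_k$ output the number of smaller free numbers if $k$ is free, and follow $\mathbf C_k$ otherwise. A successful message then exists with probability $1$ for each coinfinite r.e. language, and with probability at least $1-\varepsilon$ for each cofinite one.

## 6 Open Problems

(a) Which criteria of vacillatory learning from text without anomalies are contained in $\mathbf{NegF}^1\mathbf{TxtEx}$? They lie between $\mathbf{TxtEx}$, which is contained in it, and $\mathbf{TxtBc}$, which is not.

(b) Our budgets satisfy $f(u)\ge u+1$ for every $u$. What replaces Corollary 13(b) when the budget may fall below this value?

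(c) The classes $\mathcal C^a$ and $\mathcal D$ code a grammar into a gap. Is there a uniformly r.e. class in $\mathbf{TxtEx}^2-\mathbf{NegF}^1\mathbf{TxtEx}$ with a natural description that avoids such coding?
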